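# Nearly Optimal Coding for All Erasure Channels at Lengths Where No MDS Code Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Maximum Distance Separable (MDS) code of size $[N,K]$ minimizes the error probability over every $q$-ary erasure channel, with or without memory. No such code exists if $K\ge2$ and $N\ge q+K$. It is shown that this optimality survives, up to a small additive term, at unbounded lengths. If $q$ is the square of a prime power and $K/N\ge 11/\sqrt q$, a single code with $q^K$ equiprobable messages is within $1/\sqrt q$ of the MDS error probability on every erasure channel. The code is quadratic and is decoded by Gaussian elimination. The corresponding worst-case gap is at least $1-1/q$ for every non-MDS linear code, and at least about $1/e$ for a typical random code. Conversely, for $K\ge2$, every code has a gap of at least $(1-o(1))/q$ as $q$ and $(N-K)/q$ tend to infinity.

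## I. Introduction

A packet network acts as an erasure channel whose alphabet size is $q=2^b$, where $b$ is the number of bits per packet. Losses are correlated and their law is rarely known. It is therefore natural to ask for one code which is good for all erasure laws.

Fashandi, Oveis Gharan and Khandani [1] proved that MDS codes have this property exactly. They also noted that the MDS error probability is a lower bound for every $[N,K]$ code, even if no MDS code of that size exists. For $K\ge2$, an MDS code, linear or not, must have $N\le q+K-1$ [2]. At a fixed rate below one, their optimality theorem thus applies only to lengths $O(q)$.

The other two families studied in [1] do not fill this gap. Linear random codes are good on average for each channel, but every fixed non-MDS linear code fails almost completely on some set of $K$ received positions. A random nonlinear code errs with probability about $1/e$ when $K$ symbols arrive.

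Earlier work on unknown erasure patterns allows some loss of rate. Deterministic codes for the average error criterion are classical in the theory of arbitrarily varying channels [3]. Guruswami and Smith [4] give efficient stochastic codes for oblivious noise at any fixed gap to capacity. Cheraghchi [5] and Chen, Cheraghchi and Shagrithaya [6] construct small ensembles of linear codes, which require shared randomness as well as a gap to capacity. In combinatorial terms, our problem asks for a partial covering array with exactly $q^K$ rows. The probabilistic bounds of Sarkar et al. [7] need at least of the order of $q^K\log(1/\epsilon)$ rows to cover all but a fraction $\epsilon$ of the tuples in every $K$ columns.

In this work, no rate is lost and no randomness is shared. Half of each symbol selects the linear form whose value is carried by the other half. The message then draws its own linear code, and the receiver learns the relevant equations from whichever symbols arrive. Taking a seed from the transmitted data is an idea found in [4] and, for extractors, in [8]. Here the seed costs no redundancy.

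For $q$ the square of a prime power and rates at least $11/\sqrt q$, this gives a gap of at most $1/\sqrt q$ at every length. When $q\ge81^4$ is the fourth power of a prime power, we also obtain an explicit infinite family of codes. Their error probability from *any* $K+t$ symbols is at most $2q^{-t-1/2}$, for $0\le t\le K/3$. Our lower bound has order $1/q$, so the exact order of the gap for long codes is not determined.

Section II defines the gap. Section III proves the main result, and Section IV gives the explicit codes. Lower bounds appear in Section V, and Section VI concludes.

## II. Erasure Channel Model

We use the model of [1]. An $[N,K]$ code, $1\le K\le N$, is a map $f=(f_1,\dots,f_N)$ from a set of $M=q^K$ equiprobable messages to $\mathcal X^N$, where $|\mathcal X|=q$.

**Definition I.** An *erasure channel* is a probability distribution $W$ on the subsets of $\{1,\dots,N\}$. A set $S$ is drawn from $W$ independently of the message $u$. The receiver obtains $S$ and $f_S(u)=(f_i(u))_{i\in S}$.

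The messages with a given value of $f_S$ form an *$S$-class*. Let $L_S(u)$ be the size of the class of $u$, and let $n_S$ be the number of nonempty classes. A maximum likelihood (ML) decoder recovers one message from each class. Its error probability given $S$ is

$$\varepsilon(S)=1-\frac{n_S}{M}=\mathbb E_u\left[1-\frac1{L_S(u)}\right].\tag{1}$$

Since $n_S\le q^{|S|}$, the total error probability satisfies the bound of [1],

$$P_E(f,W)=\sum_S W(S)\,\varepsilon(S)\ \ge\ B(W):=\sum_{|S|<K}W(S)\left(1-q^{|S|-K}\right),$$

with equality for MDS codes. We do not require $f$ to be injective. Replacing repeated codewords by unused words cannot decrease any $n_S$, so this convention does not affect the best achievable error probabilities.

**Definition II.** The *gap* of a code is $\Delta(f)=\max_W\,[P_E(f,W)-B(W)]$.

On each channel, $f$ is thus within $\Delta(f)$ of the best code designed for that channel.

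**Proposition I.** We have $\Delta(f)=\max_{|S|=K}\varepsilon(S)$. Moreover, if $|S|=K-j$ with $j\ge0$, then

$$\varepsilon(S)-(1-q^{-j})\le q^{-j}\Delta(f).\tag{2}$$

**Proof.** Call the maximum $\Delta'$. Channels concentrated on one set of size $K$ show that $\Delta(f)\ge\Delta'$. Enlarging $S$ cannot increase $\varepsilon(S)$, so $\varepsilon(S)\le\Delta'$ for $|S|\ge K$. If $|S|=K-j$, choose $S'\supseteq S$ of size $K$. Then $n_S\ge q^{-j}n_{S'}\ge q^{-j}(1-\Delta')M$, which is (2) with $\Delta'$. Averaging over $W$ gives $\Delta(f)\le\Delta'$. $\blacksquare$

**Remark I.** A non-MDS linear code has a set of size $K$ with $n_S\le q^{K-1}$, so its gap is at least $1-1/q$. For independent uniform codewords and a fixed set of size $K$, the mean of $\varepsilon(S)$ is $(1-1/M)^M$. Each codeword affects it by at most $1/M$, so it converges to $1/e$ in probability as $M\to\infty$.

## III. Near-Optimality of Quadratic Codes over Erasure Channels

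**Definition III.** Let $p$ be a prime power and $q=p^2$. Let $a_i,b_i,c_i$, for $1\le i\le N$, be linear forms on the message space $\mathbb F_p^{2K}$. The associated *quadratic code* over the alphabet $\mathbb F_p^2$ is

$$f_i(u)=\big(a_i(u),\ b_i(u)+a_i(u)\,c_i(u)\big).$$

A received symbol $(\alpha_i,\beta_i)$ is equivalent to the two linear equations

$$a_i(u)=\alpha_i,\qquad (b_i+\alpha_ic_i)(u)=\beta_i .$$

Any solution of the resulting system is an ML decision. Decoding therefore takes $O(NK^2)$ operations in $\mathbb F_p$.

Put $A_S=\{d: a_i(d)=0\text{ for all }i\in S\}$. The $S$-class of $u$ is $u+D_S(u)$, where

$$D_S(u)=\{d\in A_S:\ b_i(d)+a_i(u)c_i(d)=0\text{ for all } i\in S\}.\tag{3}$$

This is a subspace, so a class which is not a singleton has at least $p$ members. Collisions are thereby concentrated on few messages, which is the advantage over random codes.

**Proposition II.** Let $q$ be the square of a prime power, and let $K/N\ge11/\sqrt q$. There is an $[N,K]$ code $f$ such that, for every erasure channel $W$,

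$$P_E(f,W)\le B(W)+\frac1{\sqrt q}.$$

It may be taken to be a Reed–Solomon code if $N\le q$, and a quadratic code otherwise.

We need the following lemma.

**Lemma I.** Let $K\ge2$, let $m\ge p$ be a prime power, and let $A$ be a $K$-dimensional space over $\mathbb F_m$. For $1\le i\le K$ and $\gamma\in\mathbb F_p$, let $\lambda_{i,\gamma}$ be a uniformly random linear form on $A$. Suppose that the $K$ families $(\lambda_{i,\gamma})_\gamma$ are independent, and that the forms within each family are pairwise independent. For $\alpha\in\mathbb F_p^K$, let $L(\alpha)$ be the size of the common kernel of $\lambda_{1,\alpha_1},\dots,\lambda_{K,\alpha_K}$. Put

$$h(\alpha)=1-\frac1{L(\alpha)},\qquad H=p^{-K}\sum_\alpha h(\alpha).$$

Then

$$\mathbb EH\le\frac1m-\frac3{4m^4},\qquad \operatorname{Var}H\le\left(\frac2p\right)^K.$$

**Proof.** Fix $\alpha$ and write $L=L(\alpha)$. Each nonzero vector lies in the kernel with probability $m^{-K}$, so $\mathbb E(L-1)<1$. As $L$ is a power of $m$, the quantity

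$$\frac{L-1}m-h(\alpha)=(L-1)\left(\frac1m-\frac1L\right)$$

is nonnegative. If $L\ge m^2$, it is at least $(m^2-1)(m-1)/m^2\ge3/4$. The kernel of the first $K-2$ forms contains a two-dimensional subspace, on which the last two forms both vanish with probability $m^{-4}$. Hence $\mathbb P\{L\ge m^2\}\ge m^{-4}$, and the bound on the mean follows.

Now let $\alpha$ and $\alpha'$ agree in exactly $j$ positions. Given the $j$ shared forms, $h(\alpha)$ and $h(\alpha')$ are independent and have the same conditional mean $\mu\in[0,1]$. Their covariance is therefore $\operatorname{Var}\mu$.

By a change of basis, $\mu$ takes one fixed value whenever the shared forms are linearly independent. They are dependent with probability at most $\sum_{l=0}^{j-1}m^{l-K}\le p^{j-K}$. Thus the covariance is at most $p^{j-K}$.

For independent uniform $\alpha$ and $\alpha'$, the number $j$ is binomial with parameters $K$ and $1/p$. Consequently,

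$$\operatorname{Var}H\le\mathbb E\,p^{j-K}=\left(\frac1p+\Big(1-\frac1p\Big)\frac1p\right)^K\le\left(\frac2p\right)^K.\qquad\blacksquare$$

**Proof of Proposition II.** If $N\le q$, a Reed–Solomon code has gap zero. Otherwise $p^2<N\le Kp/11$, so $K>11p$ and $2^{-K}<p^{-11}$. Choose all $3N$ forms independently and uniformly.

Fix $S$ with $|S|=K$. The forms $(a_i)_{i\in S}$ are linearly dependent with probability at most $\sum_{l=0}^{K-1}p^{l-2K}\le p^{-K}$. Condition on a linearly independent choice. Then $\dim A_S=K$, and $(a_i(u))_{i\in S}$ is uniform on $\mathbb F_p^K$.

The restrictions to $A_S$ of the forms $b_i+\gamma c_i$ satisfy the hypotheses of Lemma I with $m=p$. By (1) and (3), $\varepsilon(S)=H$. Chebyshev's inequality shows that $\varepsilon(S)>1/p$ has conditional probability at most $\frac{16}9p^8(2/p)^K$.

The number of sets $S$ is

$$\binom NK\le\left(\frac{eN}K\right)^K\le\left(\frac p4\right)^K.\tag{4}$$

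Hence the probability that some $S$ has dependent forms $a_i$, or has $\varepsilon(S)>1/p$, is at most

$$4^{-K}+\tfrac{16}9\,p^8\,2^{-K}<1.$$

For any other outcome, Proposition I gives $\Delta(f)\le1/p$. $\blacksquare$

The method also covers packets with an odd number of bits, with a weaker bound.

**Corollary I.** Let $q=\ell^b$ with $\ell$ prime and $b\ge3$, and put $p=\ell^{\lfloor b/3\rfloor}$. If $K/N\ge11/p$, some $[N,K]$ code has gap at most $3/p$.

**Proof.** We may again assume $N>q$. Put $m=q/p^2\ge p$, and take the quadratic code $f$ over $\mathbb F_p^2$ found above. Encode $(u,v)\in\mathbb F_p^{2K}\times\mathbb F_m^K$ by the symbols $\big(f_i(u),\lambda_{i,a_i(u)}(v)\big)$, where the $\lambda_{i,\gamma}$ are independent uniform forms on $\mathbb F_m^K$.

The values $a_i(u)$, $i\in S$, are constant on an $S$-class. Its size is therefore $L_S(u)L(\alpha)$, with $\alpha=(a_i(u))_{i\in S}$. For $x,y\ge1$ we have $1-\frac1{xy}\le(1-\frac1x)+(1-\frac1y)$. So the error probability on a set of size $K$ is at most $1/p+H$, with $H$ as in Lemma I.

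By Chebyshev's inequality and (4), $H\le1/m+1/p$ holds for all these sets, except with probability at most $p^22^{-K}<1$. $\blacksquare$

## IV. Error Probability of Explicit Quadratic Codes

### A. A Deterministic Criterion

The $3N$ forms are said to have *defect at most $g$* if any $2K-g$ of them are linearly independent and any $2K+g$ of them have a trivial common kernel. Equivalently, they generate a linear $[3N,2K]$ code whose distance and dual distance are both within $g$ of the Singleton bound. The next result allows $g$ to grow linearly with $K$.

**Proposition III.** Suppose that the forms have defect at most $g$, and let $0\le t\le K-g$. For every $S$ with $|S|=K+t$, the quadratic code satisfies

$$\varepsilon(S)\le q^{-t-1/2}\left(1+3^{K+t}\,p^{-(K-t-3g)/2}\right).$$

**Proof.** We first show that any $w$ of the forms have at most $p^{2K+g-w}$ nonzero common zeros. Suppose that their kernel has dimension $\kappa\ge1$. It stays nontrivial after adding up to $\kappa-1$ further forms. As $3N\ge2K+g$, this forces $w+\kappa-1<2K+g$, which proves the claim.

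Put $s=K+t\le2K-g$. The forms $(a_i)_{i\in S}$ are independent. Hence $|A_S|=p^{2K-s}$, and the values $a_i(u)$ are independent and uniform. Define

$$\psi_i(d)=\begin{cases}p-1&\text{if }c_i(d)=b_i(d)=0,\\-1&\text{if }c_i(d)=0\ne b_i(d),\\0&\text{if }c_i(d)\ne0.\end{cases}$$

For fixed $d$, the $i$th equation in (3) holds with probability $(1+\psi_i(d))/p$. Expanding the product over $i\in S$ gives

$$\mathbb E_u|D_S(u)|-1=p^{-s}\sum_{T\subseteq S}\sigma_T,\qquad \sigma_T=\sum_{d\in A_S\setminus\{0\}}\ \prod_{i\in T}\psi_i(d).$$

For the empty set, $\sigma_\emptyset\le p^{2K-s}$.

Suppose next that $0<|T|\le(K-t-g)/2$. Then $s+2|T|\le2K-g$. So for $d$ uniform on $A_S$, the pairs $(b_i(d),c_i(d))$, $i\in T$, are independent and uniform. Each $\psi_i$ has mean zero, so the sum over all of $A_S$ vanishes. Removing $d=0$ leaves $\sigma_T=-(p-1)^{|T|}\le0$.

For the remaining sets, use

$$|\psi_i(d)|\le\mathbf 1\{c_i(d)=0\}\big(1+p\,\mathbf 1\{b_i(d)=0\}\big).$$

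Expanding and applying the initial claim yields

$$\sigma_T\le\sum_{U\subseteq T}p^{|U|}\,p^{2K+g-s-|T|-|U|}=2^{|T|}p^{2K-s}p^{g-|T|}\le2^{|T|}p^{2K-s}p^{-(K-t-3g)/2}.$$

Since $\sum_{T\subseteq S}2^{|T|}=3^s$ and $p^{2K-2s}=q^{-t}$, we obtain

$$\mathbb E_u|D_S(u)|-1\le q^{-t}\left(1+3^sp^{-(K-t-3g)/2}\right).$$

Finally, $1-1/L\le(L-1)/p$ whenever $L$ is a power of $p$, and (1) completes the proof. $\blacksquare$

**Corollary II.** Suppose that $p\ge3^8$ and that the defect is at most $K/9$. Put $\tau=\lfloor K/3\rfloor$. Then for every erasure channel,

$$P_E(f,W)\le B(W)+\frac2{\sqrt q}\sum_SW(S)\,q^{-\min\{\,||S|-K|,\ \tau\}}.\tag{5}$$

Such forms can be constructed deterministically, in time polynomial in $N$ for fixed $q$, whenever $p=\ell^2$ for a prime power $\ell\ge81$ and

$$9\ell^n\le K\le N\le(\ell-1)\ell^n/3\quad\text{for some integer } n\ge1.$$

**Proof.** For $0\le t\le\tau$, the second term in the parentheses of Proposition III is at most $(3^8/p)^{K/6}\le1$. Larger sets are covered by the monotonicity of $\varepsilon$, and smaller sets by (2). This proves (5).

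The $n$th function field in the Garcia–Stichtenoth tower over $\mathbb F_{\ell^2}$ has genus $g<\ell^n$. It has at least $(\ell-1)\ell^n$ rational places besides a distinguished one, $P_\infty$ [9]. Generator matrices of its one-point codes are computable in polynomial time [10].

Take as forms the evaluations at $3N$ of these places on the space $\mathcal L((2K+g-1)P_\infty)$. By the Riemann–Roch theorem, this space has dimension $2K$, and any $2K-g$ evaluations are independent. A nonzero member has at most $2K+g-1$ zeros. The defect is therefore at most $g\le K/9$. $\blacksquare$

### B. The Memoryless Channel

Above the critical rate, [1] bounds the error probabilities of the two random ensembles by $B(W)$ times a polynomial in $N$. For the codes above, the factor does not grow with $N$.

**Corollary III.** Let $f$ satisfy the hypotheses of Corollary II, and let $W$ be memoryless with erasure probability $\pi\in(0,1)$. Put

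$$\theta=\frac{(N-K+1)(1-\pi)}{K\pi}.$$

If $\theta\le q/2$ and $q^\tau\ge\pi^{-(N-K)}$, then

$$P_E(f,W)\le\left(1+\frac{7(1+\theta)}{\sqrt q}\right)B(W).$$

For a fixed rate, a fixed $\pi$ and $K\ge3$, both conditions hold once $q$ exceeds a constant independent of $N$.

**Proof.** Let $P_s$ be the probability that $|S|=s$. For $s<K$, inequality (2) and $\Delta(f)\le2/\sqrt q$ bound the total excess over $B(W)$ by $\frac2{\sqrt q}\cdot\frac{B(W)}{q-1}$.

For $s\ge K$, we use the bounds on $\varepsilon(S)$ which give (5). Since $P_{K+t}\le\theta^tP_K$, we have $\sum_{t\ge0}P_{K+t}q^{-t}\le2P_K$. Also,

$$q^{-\tau}\sum_{t\ge0}P_{K+t}\le q^{-\tau}P_K\sum_{t\ge0}\binom{N-K}t\left(\frac{1-\pi}\pi\right)^t=q^{-\tau}\pi^{-(N-K)}P_K\le P_K.$$

These sets thus contribute at most $6P_K/\sqrt q$. The claim follows from $P_K=\theta P_{K-1}\le\theta B(W)\,q/(q-1)$. $\blacksquare$

## V. Lower Bounds for Arbitrary Codes

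In this section, $q$ is any integer and the code has no assumed structure.

**Proposition IV.** Let $K\ge2$ and $n=N-K+2$.

(a) Every $[N,K]$ code satisfies

$$\Delta(f)\ge\frac1q\left(1-\frac qn-O(q^{-1/2})\right),$$

with an absolute implied constant.

(b) If $K$ is fixed, $q\to\infty$ and $N/q\to\infty$, then every $[N,K]$ code satisfies

$$\Delta(f)\ge\left(\frac K{K-1}-o(1)\right)\frac1q.$$

**Proof.** We may assume that $n\ge q$ and $\Delta=\Delta(f)\le2/q$. Put $Q=q+\sqrt q$. Call a class on $K-1$ positions *regular* if it has at most $Q$ messages. For $|S|=K$ and $j\in S$, let $\Phi(S,j)$ count the ordered pairs of distinct messages which agree on $S$ and lie in a regular $(S\setminus\{j\})$-class. A Plotkin-type double count will show that

$$\operatorname*{avg}_{S,j}\Phi(S,j)\ge M\left(1-\frac qn-O(q^{-1/2})\right).\tag{6}$$

Fix $T$ with $|T|=K-2$. From each $T$-class of size $y$, retain $\min\{y,q^2\}$ messages. Two more positions split this class into at most $\min\{y,q^2\}$ parts, so at least $(1-\Delta)M$ messages are retained.

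Likewise, for $i\notin T$, the sizes $y$ of the $(T\cup\{i\})$-classes satisfy $\sum(y-q)^+\le\Delta M$. If $y>Q$, then $y\le(1+\sqrt q)(y-q)$. Irregular classes therefore contain $O(q^{-1/2})M$ messages in all.

Let $G_i$ be the set of ordered pairs of distinct retained messages in a common regular $(T\cup\{i\})$-class. There are at most $q^{K-1}$ classes, so the Cauchy–Schwarz inequality gives

$$Mq\,(1-O(q^{-1/2}))\le|G_i|\le MQ.$$

All the $G_i$ lie in one set of at most $Mq^2$ pairs, namely the retained pairs which agree on $T$. A second application of Cauchy–Schwarz gives

$$\sum_{i\ne j}|G_i\cap G_j|\ge\frac{(\sum_i|G_i|)^2}{Mq^2}-\sum_i|G_i|\ge n^2M\left(1-\frac qn-O(q^{-1/2})\right).$$

Since $|G_i\cap G_j|\le\Phi(T\cup\{i,j\},j)$, averaging over $T$ proves (6).

(a) For a cell $x\in\mathcal X^S$, let $Y(x)$ be the number of messages mapped to $x$. Both $\sum_x(Y(x)-1)^+$ and the number of empty cells equal $M\varepsilon(S)\le M\Delta$. Cells contributing to $\Phi(S,j)$ have $Y\le Q$. Hence $\Phi(S,j)\le QM\Delta$, and (6) gives (a).

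(b) Fix $\delta\in(0,1/2)$. A *$j$-line* is a set of $q$ cells which differ only in position $j$. Call it *sparse* if it has at least $\delta q$ empty cells. Let $Z_j$ be the set of empty cells on sparse $j$-lines.

Consider a $j$-line with $z$ empty cells whose messages form a regular class. On this line, $\sum(Y-1)^+\le z+\sqrt q$. If the line is sparse, it contributes at most $Q(z+\sqrt q)=(1+o(1))qz$ to $\Phi(S,j)$. If it is not sparse, all its cells have $Y\le\delta q+\sqrt q+1$. All lines of the second kind together contribute at most $(\delta+o(1))qM\Delta\le(2\delta+o(1))M$. By (6), some $S$ therefore satisfies

$$\sum_{j\in S}|Z_j|\ge K\,(1-2\delta-o(1))\,q^{K-1}.\tag{7}$$

There are at most $2q^{K-1}$ empty cells, and hence at most $2q^{K-2}/\delta$ sparse lines in each direction. The Loomis–Whitney inequality [11] states that, for $Z\subseteq\mathcal X^K$, the number $|Z|^{K-1}$ is at most the product of the sizes of the $K$ projections which omit one coordinate. For $Z=\bigcap_jZ_j$, it gives

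$$|Z|\le(2q^{K-2}/\delta)^{K/(K-1)}=o(q^{K-1}).$$

Every other empty cell lies in at most $K-1$ of the sets $Z_j$. The left side of (7) is thus at most $(K-1)M\Delta+o(q^{K-1})$. Letting $\delta\to0$ proves (b). $\blacksquare$

**Remark II.** Part (b) shows that not knowing the channel has a cost. For a prime power $q$, a uniformly random generator matrix has $\mathbb E\,\varepsilon(S)\le1/q$ for each set of size $K$, as in Lemma I. The argument of Proposition I then shows that each individual channel has a code with $P_E\le B(W)+1/q$. In the regime of (b), no code achieves this on all channels at once.

**Remark III.** The constant in (b) is sharp when $K=2$, $q-1$ is a prime power and $N\le q^2-q+1$. Choose $N$ points $O_i$ in a projective plane of order $q-1$. Encode a point $u$ by the lines $uO_i$, with an arbitrary symbol when $u=O_i$, and add $q-1$ arbitrary codewords. The $(q-1)^2$ points off the line $O_iO_j$ receive distinct pairs of symbols in positions $i$ and $j$. Hence $\Delta<2/q$.

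## VI. Conclusion

MDS optimality over all erasure channels is confined to short codes, but an approximate form of it holds at every length. If $q$ is the square of a prime power and the rate is at least $11/\sqrt q$, one efficiently decodable code is within $1/\sqrt q$ of the MDS bound on all erasure channels. Nonlinearity is essential once linear MDS codes cease to exist. For $K\ge2$ and $N-K\gg q\gg1$, a gap of order $1/q$ is unavoidable. It remains open where between $1/q$ and $1/\sqrt q$ the best gap of long codes lies, and whether long codes over prime alphabets can have a small gap.
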